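# For $Q\ge3$ the Swendsen-Wang process can mix slowly on every regular graph of large cutwidth, and on sufficiently spread-out lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gore and Jerrum showed that the Swendsen-Wang process for the $Q$-state Potts model, $Q\ge3$, mixes slowly on the complete graph at the critical coupling. We show that at the same coupling, rescaled by the degree, the mixing time is $\exp(\Theta(w/d))$ on every $d$-regular $n$-vertex graph whose cutwidth $w$ is at least $C_0n$. Here $C_0$ depends only on $Q$, and the hypothesis is best possible up to the value of $C_0$. We also treat the torus of side $L$ and dimension $D\ge2$ with interactions of range $R<L/2$. For every $Q\ge3$ and all $R\ge R_0(Q,D)$, there is a coupling at which the mixing time is $\exp(\Theta(RL^{D-1}))$.

## 1 Introduction

The ferromagnetic Potts model gives each vertex of a graph one of $Q$ spins, and favours configurations in which neighbours agree. The Swendsen-Wang process [24] samples such configurations by changing the spins of whole clusters at once. For $Q=2$ it mixes in polynomial time on every graph [18].

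For $Q\ge3$ it can fail. Gore and Jerrum [16] proved that on the complete graph $K_n$, at a particular coupling $c/n$, it needs $\exp(\Omega(\sqrt n))$ steps. They asked whether slow mixing also occurs on lattices in two or three dimensions.

Their result has since been extended in several ways. On $K_n$, slow mixing holds on an explicit interval of couplings [11], and Gheissari, Lubetzky and Peres [14] raised the bound to $\exp(\Omega(n))$. For all $Q\ge3$, slow mixing is known on dense random graphs [7] and on random regular graphs [6]. When $Q$ is large in terms of the degree, it is known on a class of expanders [19] and on the nearest-neighbour torus [5]. On the critical two-dimensional nearest-neighbour torus, Gheissari and Lubetzky [13] showed that the mixing time is exponential for $Q>4$, but at most polynomial for $Q=3$ and quasi-polynomial for $Q=4$. Thus these lower bounds reach $Q=3$ only on complete or random graphs.

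We prove two results, each for every $Q\ge3$.

The first (Proposition 10) replaces $K_n$ by an arbitrary $d$-regular graph of cutwidth $w\ge C_0n$, where $C_0=C_0(Q)$. At coupling $c/d$ the mixing time is $\exp(\Theta(w/d))$, with constants depending only on $Q$. For $K_n$ this is $\exp(\Theta(n))$. The hypothesis also holds for every regular graph of degree at least $2\sqrt{C_0n}$, and for every regular graph in which each set $S$ of at most $n/2$ vertices is left by at least $3C_0|S|$ edges. The conclusion becomes false if $C_0$ is replaced by a small constant (Proposition 11).

The second (Proposition 12) answers the question about lattices for interactions of large but fixed range $R$. On the torus of side $L$ in any dimension $D\ge2$, there is a coupling at which the mixing time is $\exp(\Theta(RL^{D-1}))$. This includes $Q=3$ in two and three dimensions. The closest earlier work is that of Gobron and Merola [15], who used Pirogov-Sinai theory to prove phase coexistence in infinite volume for smooth interactions of large range. Our proof does not use their theorem.

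We do not compute $C_0$ or the least admissible range, and we do not settle the nearest-neighbour cubic lattice. On complete and random regular graphs, [14] and [6] cover wider ranges of parameters than we do.

## 2 The Potts model

Fix an integer $Q\ge3$ and put
$$c=\frac{2(Q-1)\ln(Q-1)}{Q-2},$$
so that $2<c<Q$. The letters $a$ and $C$ denote small and large positive constants, which may change from line to line. They depend only on $Q$ and, for the torus, on $D$.

Let $G=(V,E)$ be a simple $d$-regular graph with $n$ sites, and let $P$ be its adjacency matrix divided by $d$. Represent the spin $\sigma_v\in[Q]$ by the corresponding unit vector $s_v\in\mathbb R^Q$. The matrix $P$ acts on families of vectors indexed by $V$, and we write $\langle x,y\rangle=\sum_v x_v\cdot y_v$. The Gibbs distribution at coupling $K=\beta/d$ is
$$\pi(\sigma)=Z^{-1}e^{\beta U(\sigma)},\qquad U(\sigma)=\tfrac12\langle s,Ps\rangle=\frac1d\sum_{uv\in E}s_u\cdot s_v .$$
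We always assume $|\beta-c|\le1$.

We write $H$ for entropy and $\mu(g)$ for expectation under $\mu$. The *variational principle* states that $\ln\sum_\sigma e^{g(\sigma)}=\max_\mu\{H(\mu)+\mu(g)\}$, with the maximum attained at $\mu\propto e^g$.

Let $\operatorname{cut}(S)$ be the number of edges leaving $S\subseteq V$. The *cutwidth* $w$ is the minimum, over orderings of $V$, of the largest cut of an initial segment. The segment of length $\lfloor(d+1)/2\rfloor$ shows that $w\ge d^2/4$.

For integers $L>2R$, the *spread-out torus* $T(L,R)$ has sites $\mathbb Z_L^D$. Distinct sites are adjacent when their $\ell_\infty$-distance is at most $R$, so $d=(2R+1)^D-1$.

### 2.1 The Swendsen-Wang process

A step from $\sigma$ has two parts.

1. Form a set $A$ of *bonds* by keeping each monochromatic edge independently with probability $p=1-e^{-K}$.
2. Give each component of $(V,A)$ an independent uniform spin, producing $\sigma'$.

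We write $\Pr$ for the law of this experiment when $\sigma$ has law $\pi$. Given $A$, the configurations $\sigma$ and $\sigma'$ are independent and identically distributed [9]. Hence the process is reversible, has non-negative eigenvalues, and has Dirichlet form $\mathcal E(g)=\mathbb E\operatorname{Var}(g(\sigma)\mid A)$.

The mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from the worst initial state.

### 2.2 The random cluster model

The law of $A$ is the random cluster measure, which satisfies the FKG inequality [17]. We need three standard consequences of this representation. A *field* $h\ge0$ on spin $i$ at site $v$ multiplies the weight of a configuration by $e^h$ when $\sigma_v=i$.

**Lemma 1** *Let $\nu$ be a Potts distribution with arbitrary non-negative couplings and fields.*

*(i) If all fields are on spin 1, any two events of the form $\{\sigma_u=\sigma_v\}$ or $\{\sigma_v=1\}$ are non-negatively correlated.*

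*(ii) If all fields are on spin 1, then $\nu(s_u\cdot s_v)\ge\nu(s_u)\cdot\nu(s_v)\ge1/Q$.*

*(iii) Moving all fields to spin 1 does not decrease the partition function.*

**Proof** For (i) and (ii), represent the fields by edges to an extra site $o$ of spin 1. Given the bonds, two of the events in (i) are independent or identical. Their conditional probabilities increase with the bond set, so FKG gives (i).

The first two quantities in (ii) equal $1/Q+(1-1/Q)\theta$, where $\theta$ is respectively $\Pr(u\leftrightarrow v)$ and $\Pr(u\leftrightarrow o)\Pr(v\leftrightarrow o)$. Again FKG applies.

For (iii), a cluster carrying total field $h_i$ on spin $i$ contributes the factor $\sum_ie^{h_i}$, which is at most $Q-1+e^{\sum_ih_i}$. ∎

## 3 Coexisting phases on a regular graph

For a probability vector $x\in\mathbb R^Q$, let $f(x)=H(x)+\frac c2|x|^2$, and let $f^*$ be the maximum of $f$. By [16, Claim 2], the set $M$ of maximisers consists of the *disordered* point $m^0=(1/Q,\dots,1/Q)$ and the $Q$ *ordered* points, which are the permutations of
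$$m^1=\Big(\frac{Q-1}Q,\frac1{Q(Q-1)},\dots,\frac1{Q(Q-1)}\Big).$$

These maxima are non-degenerate. The Hessian of $f$ is the form $\sum_i(c-1/x_i)z_i^2$ on vectors of sum zero. At $m^0$ it is negative definite, since $c<Q$. At $m^1$ it is negative definite on the subspace $z_1=0$. The vector $(Q-1,-1,\dots,-1)$ is orthogonal to this subspace under the form, and gives the value $Q(Q-1)(c-Q)<0$. By compactness,
$$f(x)\le f^*-a\operatorname{dist}(x,M)^2. \tag{1}$$

For $\xi\in\mathbb R^Q$, put $\psi(\xi)=\ln\sum_ie^{c\xi_i}$. The variational principle and (1) give
$$\psi(\xi)-\tfrac c2|\xi|^2=\max_x\big\{f(x)-\tfrac c2|x-\xi|^2\big\}\le f^*-a\operatorname{dist}(\xi,M)^2. \tag{2}$$

On a general graph the phase may vary from place to place. Let $y=Ps$, so that $y_v$ lists the spin frequencies among the neighbours of $v$. Let $\varphi_v$ be the point of $M$ nearest to $y_v$, with ties broken by a fixed rule. Define the *defect* by
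$$\Phi_v=|y_v-\varphi_v|^2+\sum_uP_{vu}|y_u-y_v|^2,\qquad \Phi=\sum_v\Phi_v .$$
The density of monochromatic edges near $v$ is $e_v=\sum_uP_{vu}\,s_u\cdot y_u$. Since $e_v-|y_v|^2=\sum_uP_{vu}\,s_u\cdot(y_u-y_v)$, we have
$$\sum_ve_v=2U,\qquad \big|e_v-|\varphi_v|^2\big|\le3\sqrt{\Phi_v}. \tag{3}$$
We shall distinguish order from disorder using the constants
$$\kappa=\tfrac12\big(|m^1|^2+|m^0|^2\big),\qquad \varepsilon=\tfrac14\big(|m^1|^2-|m^0|^2\big)>0 .$$

The next estimate is the basis of both main results. It implies that $\ln Z=nf^*+O(n/d)$ at $\beta=c$. An error $o(n)$, as $d\to\infty$, is due to Basak and Mukherjee [1], and errors of order $n/d$ for the Ising model to Deb and Mukherjee [8]. The device of revealing spins in random order comes from entropy counting [23] and correlation rounding [20].

**Proposition 2** *On every $d$-regular graph,*
$$\sum_\sigma\exp\{cU(\sigma)+a\Phi(\sigma)\}\le\exp\{nf^*+Cn/d\}.$$

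**Proof** Give the sites independent uniform times $t_v\in[0,1]$. Suppose that each $\xi_v\in\mathbb R^Q$ depends only on the times and on the spins of sites earlier than $v$. Summing out the spins from last to first gives
$$\sum_\sigma\prod_v\exp\{c\,\xi_v\cdot s_v-\psi(\xi_v)\}=1 .$$
By Jensen's inequality, $\sum_\sigma e^{-\ell(\sigma)}\le1$, where
$$\ell=\int_0^1\ell_t\,dt,\qquad \ell_t=\sum_v\mathbb E\big[\psi(\xi_v)-c\,\xi_v\cdot s_v\mid t_v=t\big]$$
and the expectation is over the times. It therefore suffices to choose the $\xi_v$ so that, for every $\sigma$,
$$cU+\ell\le nf^*-a\Phi+Cn/d. \tag{4}$$

Put $s^t_u=t^{-1}\mathbf 1\{t_u<t\}\,s_u$. Let $\eta\in(0,1/4]$. It will be chosen last, and until then no constant depends on it.

*Late sites.* Put
$$\gamma=\frac{1-2\eta}{2-2\eta},\qquad \Pi=(1-\gamma)P+\gamma P^2,\qquad \bar y=\Pi s .$$
The matrix $\Pi$ is stochastic, with entries at most $1/d$. If $t_v=t\ge\eta$, take $\xi_v=(\Pi s^t)_v$. Its conditional mean is $\bar y_v-\Pi_{vv}s_v$, and its total conditional variance is at most $1/(\eta d)$. The first and second derivatives of $\psi$ are bounded, so Taylor's theorem and (2) give
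$$cU+\ell_t\le nf^*-a\sum_v\operatorname{dist}(\bar y_v,M)^2+\frac c2\langle s,(P-2\Pi+\Pi^2)s\rangle+\frac{Cn}{\eta d}. \tag{5}$$

*Early sites.* Fix a small $r>0$ and a bounded Lipschitz map $\rho:\mathbb R^Q\to\mathbb R^Q$ that equals $m$ on the ball of radius $2r$ about each $m\in M$. Put $z^t_u=\rho((Ps^t)_u)$. If $t_v=t<\eta$, take $\xi_v=(Pz^t)_v$.

Conditioning on $t_v=t$ simply deletes the contribution of $v$ to $s^t$. That contribution is present with probability $t$, and changes $(Pz^t)_v$ by at most $C/(td)$. So the conditioning can be removed at a cost of $C/d$ per site. By (2) and $\|Pz^t\|\le\|z^t\|$,
$$\ell_t\le nf^*+\frac c2\,\mathbb E\|z^t-y\|^2-\frac c2\|y\|^2+\frac{Cn}d .$$

Each coordinate of $td(Ps^t)_u$ is binomial with mean at most $td$. Hence $|(Ps^t)_u-y_u|\le r$ except with probability $Ce^{-atd}$. If this inequality holds and $|y_u-\varphi_u|\le r$, then $z^t_u=\varphi_u$. Since $\rho$ is bounded, it follows in all cases that
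$$\mathbb E|z^t_u-y_u|^2\le C|y_u-\varphi_u|^2+Ce^{-atd}.$$
Therefore
$$cU+\ell_t\le nf^*+\frac c2\langle s,(P-P^2)s\rangle+C\Phi+Cne^{-atd}+\frac{Cn}d. \tag{6}$$

Now integrate (5) and (6) over $t$. The value of $\gamma$ makes the terms linear in $P$ cancel:
$$\eta(P-P^2)+(1-\eta)(P-2\Pi+\Pi^2)=-(1-\eta)\gamma\,P^2(I-P)\big((2-\gamma)I+\gamma P\big).$$
The spectrum of $P$ lies in $[-1,1]$, so as a quadratic form this is at most $-\frac14P^2(I-P)$. Writing $\Xi=\langle y,(I-P)y\rangle$, we obtain
$$cU+\ell\le nf^*-a\Big(\sum_v\operatorname{dist}(\bar y_v,M)^2+\Xi\Big)+C\eta\Phi+\frac{Cn}{\eta d}.$$
Finally, $\Phi=\sum_v\operatorname{dist}(y_v,M)^2+2\Xi$ and $\|\bar y-y\|^2=\gamma^2\|(I-P)y\|^2\le\Xi/2$. So the bracket is at least $\Phi/3$, and a small constant $\eta$ gives (4). ∎

In the other direction, apply the variational principle to the product distribution with marginal $m\in M$. With a field $h\ge0$ on spin 1 at every site, it gives
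$$\ln Z\ge n\big(f^*+\tfrac12(\beta-c)|m|^2+hm_1\big), \tag{7}$$
where $m_1$ is the first coordinate of $m$.

## 4 Contours on the torus

On a torus of fixed range, the error $Cn/d$ eventually exceeds the cost of an interface. We therefore need a local estimate.

In this section $G=T(L,R)$, $D\ge2$, $L\ge100R$, and $R$ is large. We assume $|\beta-c|\le\delta$, where $\delta=d^{-1/2}$. Terms $o(1)$ tend to zero as $R\to\infty$, uniformly in $L$, $\beta$, and all sets and configurations. Put $F=n^{-1}\ln Z$. By (7), $F\ge f^*-o(1)$.

### 4.1 Boundary conditions

**Lemma 3** *(i) The probability $\pi(\varphi_v=m^0)$ is $1-o(1)$ at $\beta=c-\delta$, and $o(1)$ at $\beta=c+\delta$.*

*(ii) Let $\nu$ be the Gibbs distribution with a field $h=d^{-1/4}$ on spin 1 at every site. Then*
$$\nu(s_v)=m^1+o(1),\qquad \sum_uP_{vu}\big|\nu(s_u\cdot s_v)-|m^1|^2\big|=o(1).$$

**Proof** Let $\nu$ have field $h\in\{0,d^{-1/4}\}$. Proposition 2 and the variational principle give $H(\nu)+c\nu(U)+a\nu(\Phi)\le nf^*+Cn/d$. The left side of (7) equals $H(\nu)+\beta\nu(U)+hn\,\nu(\sigma_v=1)$. Subtracting, and using translation invariance, we find for each $m\in M$ that
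$$a\nu(\Phi_v)+\tfrac12(\beta-c)\big(|m|^2-\nu(e_v)\big)+h\big(m_1-\nu(\sigma_v=1)\big)\le C/d. \tag{8}$$
In particular $\nu(\Phi_v)=o(1)$. Hence $\nu(s_v)=\nu(y_v)=\nu(\varphi_v)+o(1)$, and (3) gives $\nu(e_v)=\nu(|\varphi_v|^2)+o(1)$.

For (i), take $h=0$ and divide (8) by $\delta$, with $m=m^0$ or $m=m^1$ respectively.

For (ii), take $m=m^1$ and divide by $h$. Since $m^1$ is the unique point of $M$ with the largest first coordinate, $\nu(\varphi_v=m^1)=1-o(1)$. This proves the first assertion. It also gives $\sum_uP_{vu}\nu(s_u\cdot s_v)=\nu(e_v)=|m^1|^2+o(1)$. Each $\nu(s_u\cdot s_v)$ is at least $|m^1|^2-o(1)$ by Lemma 1(ii), and the second assertion follows. ∎

For $\Lambda\subseteq V$ and $m\in M$, define
$$Y_m(\Lambda)=\ln\sum_{\sigma_\Lambda}\exp\Big\{K\sum_{uv\subseteq\Lambda}s_u\cdot s_v+K\sum_{u\in\Lambda,\ v\notin\Lambda}\big(s_u\cdot m-\tfrac12|m|^2\big)\Big\}.$$
Here and below, sums with the coefficient $K$ range over edges. Let $\partial\Lambda$ be the set of sites outside $\Lambda$ that have a neighbour in $\Lambda$.

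In Pirogov-Sinai theory, bounds like the following are proved by induction on contours [26]. Here correlation inequalities suffice.

**Lemma 4** *For all $\Lambda\subseteq V$ and $m\in M$, we have $Y_m(\Lambda)\le F|\Lambda|+o(1)|\partial\Lambda|$.*

**Proof** We use the usual argument for Shearer's inequality. If a set function $g$ is supermodular and translation invariant, and $g(\emptyset)=0$, then
$$g(S)\le|S|\,g(V)/n. \tag{9}$$
Indeed, order $V$ and put $i_v=g(\{u:u\le v\})-g(\{u:u<v\})$. Supermodularity gives $g(S)\le\sum_{v\in S}i_v$. Averaging over the translates of $S$ gives (9).

Suppose $m=m^0$. By Lemma 1(i) and (ii), the function
$$E'\mapsto\ln\Big(Q^{-n}\sum_\sigma\exp\Big\{K\sum_{uv\in E'}(s_u\cdot s_v-1/Q)\Big\}\Big)$$
is supermodular and increasing on sets of edges. Its value on the edges induced by $\Lambda$ is therefore supermodular in $\Lambda$. That value is $Y_{m^0}(\Lambda)-|\Lambda|(\ln Q+\beta/(2Q))$. So (9) gives $Y_{m^0}(\Lambda)\le F|\Lambda|$.

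By symmetry it remains to treat $m=m^1$. Take $h$ and $\nu$ from Lemma 3(ii). Let $Z[S]$ be the partition function with the field applied only on $S$, and put $F'=n^{-1}\ln Z[V]$. By Lemma 1(i), inequality (9) applies to $\ln Z[S]-\ln Z$. Thus
$$\ln Z[\Lambda^c]\le F|\Lambda|+F'|\Lambda^c|. \tag{10}$$
It also applies to minus the entropy of the marginal $\nu_S$, so $H(\nu_{\Lambda^c})\ge|\Lambda^c|H(\nu)/n$. Moreover, for every site $v$,
$$F'=\frac{H(\nu)}n+\frac K2\sum_{u:\,uv\in E}\nu(s_u\cdot s_v)+h\,\nu(\sigma_v=1).$$

Let $\mu$ be the Gibbs distribution on $\Lambda$ that corresponds to $Y_m(\Lambda)$. Use $\mu\times\nu_{\Lambda^c}$ in the variational principle for $Z[\Lambda^c]$. With the last two facts, this gives
$$\ln Z[\Lambda^c]\ge Y_m(\Lambda)+F'|\Lambda^c|+K\sum_{u\in\Lambda,\ v\notin\Lambda}\Big[\mu(s_u)\cdot\big(\nu(s_v)-m\big)+\tfrac12\big(|m|^2-\nu(s_u\cdot s_v)\big)\Big].$$
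By Lemma 3(ii), each $v\in\partial\Lambda$ contributes $o(1)$ to the last term. Comparison with (10) completes the proof. ∎

### 4.2 Blocks and contours

We coarse-grain in the manner of Lebowitz and Penrose [21]. Divide $\mathbb Z_L$ into $N$ intervals with lengths in $[R/4,R/2]$. Divide each of these into subintervals with lengths in $[\sqrt R,2\sqrt R]$. Products of intervals are *blocks*, and products of subintervals are *cells*.

The blocks form a torus $\mathbb Z_N^D$, on which we use $\ell_\infty$-distance. Distinct sites in blocks at distance at most 1 are adjacent in $G$. Every edge of $G$ joins blocks at distance at most 4. For a set $X$ of blocks, $\#X$ is the number of its blocks, and $X_j$ is the set of blocks within distance $j$ of it. We write $b^+=\{b\}_1$, and identify a set of blocks with its set of sites when convenient.

Let $x_v$ be the average of $s$ over the cell containing $v$. The neighbourhood of any site is a union of cells, apart from $o(d)$ sites. So for every union of cells $W$ and every site $v$,
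$$\sum_{u\in W}P_{vu}(s_u-x_u)=o(1). \tag{11}$$

For a block $b$, define
$$\Delta_b=\min_{m\in M}\sum_{v\in b^+}|x_v-m|^2,$$
and put $\Delta(X)=\sum_{b\in X}\Delta_b$. Choosing $m$ nearest to $x_u$, and averaging over $u\in b$, shows that
$$\Delta_b\le C\sum_{u\in b}\operatorname{dist}(x_u,M)^2+\frac Cd\sum_{u\in b,\ v\in b^+}|x_u-x_v|^2. \tag{12}$$
Let $\zeta>0$ be a small constant. Call $b$ *regular* if $\Delta_b\le\zeta R^D$. In that case the minimising $m$ is its *phase*.

Let $\bar s_b$ be the average of $s$ over $b$. Let $\omega_b$ be the number of bonds inside $b$ divided by $p|b|^2/2$. Say that $b$ *deviates* if $\big|\omega_b-|\bar s_b|^2\big|>\varepsilon$. Given $\sigma$, the $\omega_b$ are independent scaled binomials with means $|\bar s_b|^2-1/|b|$. Since $p|b|^2\ge aR^D$, blocks deviate independently, each with probability at most $e^{-aR^D}$.

Call $b$ *good* if it is regular and no block of $b^+$ deviates, and *bad* otherwise. Define
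$$\chi(b)=\mathbf 1\{|\bar s_b|^2>\kappa\},\qquad \chi'(b)=\mathbf 1\{\omega_b>\kappa\}.$$
Thus $\chi$ depends only on $\sigma$, and $\chi'$ only on $A$.

If $b$ is regular with phase $m$, then $|\bar s_{b'}-m|\le2^D\sqrt\zeta$ for all $b'\in b^+$. Using this, and (11) for the last item, we fix $\zeta$ so small that the following hold.

- **(B1)** Regular blocks at distance 1 have the same phase.
- **(B2)** If $b$ is regular with phase $m$, then $\chi=\mathbf 1\{m\ne m^0\}$ throughout $b^+$. If $b$ is good, the same is true of $\chi'$.
- **(B3)** If all blocks within distance 4 of $b$ are regular, then $\varphi_v$ is the phase of $b$ for all $v\in b$.

Let $k$ be a large constant, to be fixed in the proof of Proposition 5. The *contours* of a set $B$ of blocks are its components when blocks at distance at most $k$ are joined. A contour is *short* if it lies in a cube of side at most $N/2$, and *long* otherwise. A long contour has at least $N/(2k)$ blocks.

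A *link* is a pair of blocks sharing a face. The gradient $\nabla g$ of a function on blocks lists its differences across links. Say that $B$ *covers* a $\{0,1\}$-valued function $g$ if $B$ contains both ends of every link on which $\nabla g\ne0$. By (B2), the set of bad blocks covers both $\chi$ and $\chi'$.

Suppose $B$ covers $g$, and let $\Gamma$ be a short contour of $B$. There is a unique integer-valued function $g_\Gamma$ with two properties:

- its gradient equals $\nabla g$ on links inside $\Gamma$, and is zero on all other links;
- it vanishes outside any cube of side at most $N/2$ that contains $\Gamma$.

To see this, note that an elementary square meets at most one contour. The prescribed gradient therefore sums to zero round every square. Place the cube in $\mathbb Z^D$ and integrate. The result is constant outside the cube because $D\ge2$, and we take that constant to be zero.

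Summing the gradient along coordinate lines gives
$$\|g_\Gamma\|_1\le D\,\#\Gamma\,\min\{N,\,k\,\#\Gamma\}. \tag{13}$$
We erase the short contours by setting $g^B=g-\sum_{\Gamma\text{ short}}g_\Gamma$. The gradient of $g^B$ equals $\nabla g$ on links inside long contours, and is zero elsewhere.

**Proposition 5** *Let $B$ be the set of bad blocks, and let $X$ be a fixed non-empty set of blocks. The probability that $X$ is a short contour of $B$, or is the union of all the long contours of $B$, is at most $\exp(-aR^D\#X)$.*

**Proof** Suppose the event occurs. If at least half the blocks of $X$ are regular, then at least $\#X/(2\cdot3^D)$ blocks of $X_1$ deviate. A union bound over subsets of $X_1$ shows that this has probability at most $\exp(-aR^D\#X)$.

Otherwise $\sigma$ has the following two properties.

(a) $\Delta(X)\ge\frac12\zeta R^D\#X$, and all blocks of $X_k\setminus X$ are regular.

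(b) Some integer-valued function $g$, whose gradient vanishes except on links inside $X$, agrees with $\chi$ on $X_k$.

Only (b) needs explanation. If $X$ is a short contour, then $\chi-\chi_X$ has zero gradient within the link-connected set $X_k$. So we take $g=\chi_X+\text{constant}$.

If $X$ is the union of the long contours, take $g=\chi^B$. Let $\Gamma$ be short and $\Gamma'$ long. The set $\Gamma'_k$ is link-connected and misses $\Gamma$, so $\chi_\Gamma$ is constant on it. The constant is zero, because $\Gamma'$ leaves the cube containing $\Gamma$. This proves (b).

We now bound the $\pi$-probability of (a) and (b), by cutting the torus along a surface near $X$.

*Choosing the cut.* By (a), $\Delta(X_k)\le(1+2(2k+1)^D)\Delta(X)$. Given a constant $\eta>0$, choose $k$ to be a multiple of 5 with
$$(1+\eta)^{k/5-1}>1+2(2k+1)^D .$$
Then some $j\in\{6,11,\dots,k-4\}$ satisfies
$$\Delta(X_{j+4})\le(1+\eta)\Delta(X_{j-1}). \tag{14}$$
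Classify configurations by the least such $j$ and by the phases on $X_k\setminus X$. There are at most $e^{C\#X}$ classes, so it suffices to treat one non-empty class.

Let $W$ be the set of sites of $X_j$. A *cut edge* is an edge $uv$ with $u\in W$ and $v\notin W$. The box of blocks spanned by its ends lies in $X_k\setminus X$. By (B1), the blocks of $u$ and $v$ have a common phase $m_{uv}$. Write $\beta U=U_{\rm in}+U_{\rm out}$, where
$$U_{\rm out}=K\sum_{uv\subseteq W^c}s_u\cdot s_v+K\sum_{\rm cut}\big(s_v\cdot m_{uv}-\tfrac12|m_{uv}|^2\big).$$
Within the class, $U_{\rm out}$ depends only on the spins outside $W$.

*Inside the cut.* By (11), replacing $s$ by $x$ in $U_{\rm in}$, one factor at a time, costs $o(1)R^D\#X$. Completing squares then gives
$$U_{\rm in}=\frac\beta2\sum_{u\in W}|x_u|^2-\frac K2\sum_{uv\text{ meets }W}|x_u-x_v|^2+\frac K2\sum_{\rm cut}|x_v-m_{uv}|^2+o(1)R^D\#X .$$
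By (1) and (12), the first two terms together with $\sum_{u\in W}H(x_u)$ are at most
$$(f^*+o(1))|W|-a_1\Delta(X_{j-1}),$$
where $a_1>0$ does not depend on $\eta$ or $k$. The third term is at most $\frac\beta2\big(\Delta(X_{j+4})-\Delta(X_j)\big)$, and by (14) this is at most $\frac\beta2\eta\,\Delta(X_{j-1})$.

Take $\eta=a_1/(c+1)$, which also fixes $k$. By (a),
$$U_{\rm in}+\sum_{u\in W}H(x_u)\le f^*|W|-aR^D\#X .$$
There are $e^{o(1)|W|}$ possible profiles $(x_u)_{u\in W}$. Each arises from at most $\exp\sum_{u\in W}H(x_u)$ assignments of spins. So for any fixed spins outside $W$, the sum of $e^{U_{\rm in}}$ over the class is at most
$$\exp\{f^*|W|-aR^D\#X\}. \tag{15}$$

*Outside the cut.* Fix one configuration in the class, and a function $g$ for it as in (b). Split $W^c$ into $\Lambda_0=\{g\le0\}$ and $\Lambda_1=\{g\ge1\}$. No edge joins these two sets, since the box spanned by the ends of an edge in $W^c$ misses $X$. By (b) and (B2), a cut edge has $m_{uv}=m^0$ exactly when $v\in\Lambda_0$.

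Up to an additive constant, the boundary terms on $\Lambda_1$ are non-negative fields. Lemma 1(iii) lets us move them all to spin 1. Both $\partial\Lambda_0$ and $\partial\Lambda_1$ lie in $W$, so Lemma 4 gives
$$\sum_{\sigma_{W^c}}e^{U_{\rm out}}\le\exp\{Y_{m^0}(\Lambda_0)+Y_{m^1}(\Lambda_1)\}\le\exp\{F|W^c|+o(1)|W|\}. \tag{16}$$

Multiply (15) by (16) and divide by $Z=e^{Fn}$. Since $F\ge f^*-o(1)$ and $|W|\le CR^D\#X$, the result follows. ∎

At most $C^i$ possible contours of $i$ blocks contain a given block. There are also at most $C^i$ possible unions of long contours with $i$ blocks in all. Indeed, such a union has at most $2ki/N$ contours, and choosing one block in each costs a factor of at most $N^{2Dki/N}\le C^i$.

From now on, $X$ denotes the union of the long contours of the bad set $B$. Summing the bound of Proposition 5, we obtain
$$\Pr(\#X\ge i)\le e^{-aR^Di}\qquad(i>0), \tag{17}$$
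and
$$\Pr(b\in B)=o(1),\qquad \mathbb E\,\#X=o(1),\qquad \mathbb E\sum_{\Gamma\text{ short}}(\#\Gamma)^2=o(1)N^D. \tag{18}$$

## 5 Dynamics

The idea behind both lower bounds is as follows. Ordered regions contain more monochromatic edges than disordered ones, and so receive more bonds. Which regions are ordered can therefore be read from the bond set. That set is shared by the configurations before and after a step, so a step rarely changes the picture by much. Arguments based on total edge counts appear in [12, 19]; we need local counts.

We begin with four lemmas, all of them standard or adaptations of standard arguments.

**Lemma 6** *If $\tau(\sigma)$ and $\tau'(A)$ take values in $\{0,1\}$, then*
$$t_{\rm mix}\ge\frac{\min\{\pi(\tau=0),\,\pi(\tau=1)\}}{4\Pr(\tau(\sigma)\ne\tau'(A))}.$$

**Proof** If $\tau(\sigma)=0$ and $\tau(\sigma')=1$, then $(\tau(\sigma),\tau'(A))=(0,1)$ or $(\tau(\sigma'),\tau'(A))=(1,0)$. The pairs $(\sigma,A)$ and $(\sigma',A)$ have the same law. So the stationary flow from $\{\tau=0\}$ to $\{\tau=1\}$ is at most $\Pr(\tau(\sigma)\ne\tau'(A))$. The mixing time is at least one quarter of the reciprocal of the conductance [22, Chapter 7]. ∎

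The next proof combines the comparison idea of Ullrich [25] with the canonical paths of [2]. See [5] for a related bound.

**Lemma 7** *On every $d$-regular graph, $t_{\rm mix}\le Cn^3e^{2Kw}$.*

**Proof** Let $\sigma^{v,i}$ be $\sigma$ with the spin at $v$ set to $i$, and put
$$\mathcal E_v(g)=\sum_\sigma\pi(\sigma)\sum_i\big(g(\sigma)-g(\sigma^{v,i})\big)^2 .$$
Given $\sigma$, the site $v$ meets no bond with probability at least $e^{-\beta}$. When it meets no bond, its spin is uniform given $A$ and the other spins. Hence
$$\mathcal E(g)\ge\mathbb E\operatorname{Var}\big(g\mid A,\sigma_{V\setminus\{v\}}\big)\ge\frac{e^{-\beta}}{2Q}\,\mathcal E_v(g). \tag{19}$$

Take an ordering that attains the cutwidth. Transform one sample from $\pi$ into an independent sample, site by site in this order. Exchanging two configurations on an initial segment is a bijection on pairs, and changes the product of their weights by a factor of at most $e^{2Kw}$. By the Cauchy-Schwarz inequality,
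$$\operatorname{Var}_\pi(g)\le\frac n2\,e^{2Kw}\sum_v\mathcal E_v(g).$$
The relaxation time $t_{\rm rel}$ is thus at most $Cn^2e^{2Kw}$. Finally, $t_{\rm mix}\le\lceil t_{\rm rel}\ln(4/\min\pi)\rceil$ by [22, Chapter 12], and $\ln(4/\min\pi)\le Cn$. ∎

**Lemma 8** *[Finner.] Let $g_1,\dots,g_n$ be non-negative functions of independent random variables, and suppose each variable affects at most $q$ of the functions. Then $\mathbb E\prod_ig_i\le\prod_i(\mathbb E\,g_i^q)^{1/q}$.*

**Proof** See [10]. ∎

Call $S\subseteq V$ *reachable* if it can be obtained from $\emptyset$ by adding and deleting single sites, with every set along the way, including $S$, having cut less than $w$.

**Lemma 9** *The set $V$ is not reachable.*

**Proof** We follow the uncrossing argument of Bienstock and Seymour [3]. If $V$ is reachable, there is a sequence $\emptyset=S_0,\dots,S_q=V$ with $|S_i\setminus S_{i-1}|\le1$ and all cuts below $w$. Among such sequences of this length, minimise $\sum_i\operatorname{cut}(S_i)$, and then $\sum_i|S_i|$.

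Replacing $S_i$ by $S_{i-1}\cup S_i$ preserves the endpoints and the condition on increments. So does replacing $S_{i-1}$ by $S_{i-1}\cap S_i$. The first replacement shows that $\operatorname{cut}(S_{i-1}\cup S_i)\ge\operatorname{cut}(S_i)$. Submodularity then gives $\operatorname{cut}(S_{i-1}\cap S_i)\le\operatorname{cut}(S_{i-1})$. The second replacement now shows that $S_{i-1}\subseteq S_i$.

The sequence therefore defines an ordering with all cuts below $w$, which is impossible. ∎

**Proposition 10** *For every integer $Q\ge3$ there are positive constants $a_0,C_0,a,C$ with the following property. Let $G$ be a $d$-regular graph with $n$ vertices and cutwidth $w\ge C_0n$. If $K=c/d$, or more generally if $|Kd-c|\le a_0w/(nd)$, then*
$$e^{aw/d}\le t_{\rm mix}\le e^{Cw/d}.$$

**Proof** We take $a_0\le1\le C_0$, so that $|\beta-c|\le1$. From $w\ge n$ and $w\ge d^2/4$ we get $w/d\ge\sqrt n/2$. The upper bound therefore follows from Lemma 7.

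For the lower bound, let $\deg_A(u)$ be the number of bonds at $u$, and put
$$e'_v=\frac1{pd}\sum_uP_{vu}\deg_A(u),\qquad S=\{v:\varphi_v\ne m^0\},\qquad S'=\{v:e'_v>\kappa\}.$$
Let $\tau(\sigma)$ be 0 if $S$ is reachable and 1 otherwise. Define $\tau'(A)$ from $S'$ in the same way. Write $\pi_c$ for the Gibbs distribution at $\beta=c$. Since $0\le U\le n/2$,
$$e^{-|\beta-c|n/2}\le\pi/\pi_c\le e^{|\beta-c|n/2}. \tag{20}$$

*The two labels usually agree.* Moving one site changes a cut by at most $d$. Hence $\tau=\tau'$ whenever $\operatorname{cut}(S)+d\,|S\triangle S'|<w$.

For an edge $uv$ leaving $S$,
$$a\le|\varphi_u-\varphi_v|^2\le3\big(|\varphi_u-y_u|^2+|y_u-y_v|^2+|y_v-\varphi_v|^2\big).$$
Summing gives $\operatorname{cut}(S)\le Cd\,\Phi$.

Let $J$ be the number of sites with $|e'_v-e_v|>\varepsilon$. Every $v\in S\triangle S'$ satisfies $\big|e'_v-|\varphi_v|^2\big|\ge2\varepsilon$. By (3), such a site is counted by $J$ or has $\Phi_v\ge\varepsilon^2/9$. Thus $|S\triangle S'|\le J+C\Phi$, and
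$$\tau\ne\tau'\quad\text{implies}\quad J+C\Phi\ge w/d. \tag{21}$$

Proposition 2 and (7) give $\pi_c(e^{a\Phi})\le e^{Cn/d}$. To bound $J$, condition on $\sigma$. Then $pd^2e'_v$ is a sum of independent variables in $[0,2]$, with mean $pd^2e_v\le pd^2$. Since $pd^2\ge ad$, a Chernoff bound gives
$$\Pr\big(|e'_v-e_v|>\varepsilon\mid\sigma\big)\le2e^{-a_2d}$$
for a constant $a_2>0$. Each edge affects at most $2d$ of the $e'_v$. So Lemma 8 gives $\mathbb E(e^{a_2J/2}\mid\sigma)\le3^{n/(2d)}$. By (20), (21) and Markov's inequality,
$$\Pr(\tau\ne\tau')\le\exp\{-aw/d+Cn/d+|\beta-c|n/2\}. \tag{22}$$

*Neither label is too rare.* Let $\mu$ be the product distribution with marginal $m^i$, where $i\in\{0,1\}$. Then $\mu(|y_v-m^i|^2)\le1/d$, so $\mu(\varphi_v\ne m^i)\le C/d$. If $C_0$ is large, then with $\mu$-probability at least $1/2$, fewer than $w/d$ sites have $\varphi_v\ne m^i$.

On this event $\tau=i$. For $i=0$, the set $S$ is reachable by adding its sites one at a time. For $i=1$, adding the missing sites leads from $S$ to $V$ with all cuts below $w$, so $S$ is not reachable by Lemma 9.

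The relative entropy of $\mu$ with respect to $\pi_c$ is $\ln Z-nf^*$, evaluated at $\beta=c$. By Proposition 2 this is at most $Cn/d$. It is also at least $\mu(\tau=i)\ln(1/\pi_c(\tau=i))-\ln2$. Since $n>d$, we conclude that $\pi_c(\tau=i)\ge e^{-Cn/d}$.

Lemma 6, with (20) and (22), now gives
$$t_{\rm mix}\ge\exp\{aw/d-Cn/d-|\beta-c|n\}.$$
It remains to take $C_0$ large and $a_0$ small. ∎

The hypothesis on the cutwidth has the right order.

**Proposition 11** *For each $Q\ge3$ there is $a>0$ such that the following holds for every sufficiently large fixed $d$. There are arbitrarily large $d$-regular graphs with $w\ge an$ on which $t_{\rm mix}=O(n^2)$ at $K=c/d$. The implicit constant depends on $Q$ and $d$.*

**Proof** Take a cubic expander $G_0$ on $N$ vertices, and replace each vertex by a clique $K_{d+1}$. Put $q=\lfloor d/(20c)\rfloor$. For each edge of $G_0$, perform $q$ switchings between the two cliques. A switching deletes one edge from each clique and joins the four ends by two edges between the cliques. Choose all the deleted edges to be disjoint. The resulting graph is $d$-regular, with $n=N(d+1)$.

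In any ordering, some initial segment contains exactly $N/2$ whole cliques. At least $aN$ edges of $G_0$ lead from these to other cliques. Such an edge accounts for $2q$ cut edges if the other clique misses the segment. Otherwise that clique is divided, and itself contains at least $d-1$ cut edges. A divided clique is counted at most three times, so $w\ge an$.

Consider the chain that resamples a random clique from its conditional distribution. Changing the spins in one clique alters the conditional probabilities in each of its three neighbours by a factor of at most $e^{4qK}<5/4$. Path coupling therefore gives contraction by $1-1/(4N)$, and hence a spectral gap of at least $1/(4N)$ [22, Chapters 13 and 14]. Thus
$$\operatorname{Var}_\pi(g)\le4\sum_{\text{cliques}}\mathbb E\operatorname{Var}(g\mid\text{spins outside the clique}).$$
The cliques have fixed size, so the right side is $O(1)\sum_v\mathcal E_v(g)$. By (19), $t_{\rm rel}=O(n)$, and so $t_{\rm mix}=O(n^2)$. ∎

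A torus of fixed range has cutwidth $o(n)$ as $L\to\infty$, so Proposition 10 does not apply to it. The contour estimate takes its place.

**Proposition 12** *For all integers $Q\ge3$ and $D\ge2$ there are positive constants $R_0,a,C$ with the following property. Whenever $R\ge R_0$ and $L>2R$, there is a coupling $K=K(L,R)$ with $|Kd-c|\le d^{-1/2}$ at which the Swendsen-Wang process on $T(L,R)$ satisfies*
$$\exp(aRL^{D-1})\le t_{\rm mix}\le\exp(CRL^{D-1}).$$

**Proof** Ordering the sites by first coordinate shows that $w\le(2R+1)L^{D-1}d$. So Lemma 7 gives the upper bound.

If $L<100R$, then $n\le Cd$, and $w\ge d^2/4\ge C_0n$ for large $R$. Proposition 10 then gives $t_{\rm mix}\ge e^{ad}$ at $\beta=c$, which suffices. We may therefore assume $L\ge100R$ and use Section 4.

For a $\{0,1\}$-valued function $g$ on blocks, let $B(g)$ be its smallest cover. Let $\theta(g)$ be the mean of $g^{B(g)}$ over all blocks. Define
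$$\tau(\sigma)=\mathbf 1\{\theta(\chi)>1/2\},\qquad \tau'(A)=\mathbf 1\{\theta(\chi')>1/2\}.$$
As before, $B$ is the bad set and $X$ is the union of its long contours. Put $\lambda=D\,\#X/N^{D-1}$.

*The two labels usually agree.* We make three observations.

First, for $g\in\{\chi,\chi'\}$, the number $\theta(g)$ is within $\lambda$ of the mean of $g^B$. Indeed, each contour of $B(g)$ lies in a contour of $B$. If $\Gamma$ is a short contour of $B$, then $g_\Gamma$ is the sum of the functions $g_{\Gamma'}$ over the contours $\Gamma'$ of $B(g)$ inside $\Gamma$. So $g^B-g^{B(g)}$ is the sum of the $g_{\Gamma'}$ over the short contours of $B(g)$ inside $X$. Now apply (13).

Second, the means of $\chi^B$ and $\chi'^B$ differ by at most $\lambda$. By (B2), $\chi=\chi'$ on every block within distance 1 of a good block. Hence $\chi_\Gamma-\chi'_\Gamma=(\chi-\chi')\mathbf 1_\Gamma$ for each short contour $\Gamma$ of $B$. It follows that $\chi^B-\chi'^B=(\chi-\chi')\mathbf 1_X$.

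Third, the mean of $\chi^B$ is within $\lambda$ of an integer. Let $b$ and $b'$ be independent uniform blocks. Changing one coordinate at a time shows that the expectation of $|\chi^B(b)-\chi^B(b')|$ is at most $\|\nabla\chi^B\|_1/N^{D-1}\le\lambda$. So some value $\chi^B(b')$ is within $\lambda$ of the mean.

Thus $\theta(\chi)$ and $\theta(\chi')$ are within $3\lambda$ of the same integer. In particular, $\tau=\tau'$ whenever $\lambda<1/6$. Since $N\ge2L/R$, (17) gives
$$\Pr(\tau\ne\tau')\le\exp(-aR^DN^{D-1})\le\exp(-aRL^{D-1}) \tag{23}$$
for every $\beta\in[c-\delta,c+\delta]$.

*Choosing the coupling.* The first observation, with (13) and (18), shows that $\theta(\chi)$ differs from the mean of $\chi$ by $o(1)$ in expected absolute value. By (B2), (B3) and (18), for $v\in b$ we have $\chi(b)=\mathbf 1\{\varphi_v\ne m^0\}$ with probability $1-o(1)$.

Lemma 3(i) now shows that $\pi(\tau=1)$ is $o(1)$ at $\beta=c-\delta$ and $1-o(1)$ at $\beta=c+\delta$. The function $\tau$ does not depend on $\beta$. By continuity, $\pi(\tau=1)=1/2$ at some intermediate value of $\beta$. At that value, Lemma 6 and (23) give the lower bound. ∎
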